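# Pareto Locations for Median and Center Criteria with Polygonal Gauges: Size and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of pareto locations of a planar single-facility problem with $Q$ weighted median or center criteria, $M$ existing facilities and $N$ positive weights. Distances are polygonal gauges with a fixed number of directions.

For center criteria, the pareto set has $O(N\alpha(Q))$ vertices, where $\alpha$ is the inverse Ackermann function, and its boundary can be computed in $O(N\log N)$ time. As functions of $N$, both bounds are best possible for every polygonal gauge (the time bound in the algebraic computation tree model). Both remain valid when any number of rectilinear median criteria is added.

For median criteria, we show that the worst-case size of the pareto set is governed by the longest monotone path in a line arrangement with few slopes. Taken over all $Q$ and all norms of the given shape, it is $\Theta(M)$ for parallelograms and hexagons, $\Theta(M^{3/2})$ for octagons and $\Theta(M^{5/3})$ for decagons. It is subquadratic for every fixed polygonal gauge.

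**Keywords:** Location Theory, Multi Criteria Problems, Polygonal Gauges, Lower Envelopes, Monotone Paths

## 1 Introduction

When several parties have to agree on the site of a new facility, the natural candidates are the sites which cannot be improved for one party without harming another. In this paper we ask how complicated the set of these sites can be, and how fast it can be found.

Let $Ex_1,\dots,Ex_M\in\mathbb R^2$ be existing facilities with weights $w_m^q\ge0$, $q\in\mathcal Q=\{1,\dots,Q\}$. Each criterion $h^q$ is either a median or a center objective,

$$f^q(X)=\sum_m w^q_m\,\gamma^q_m(X-Ex_m)\qquad\text{or}\qquad g^q(X)=\max_m\, w^q_m\,\gamma^q_m(X-Ex_m).$$

Every $\gamma^q_m$ is a *polygonal gauge*: its unit ball is a convex polygon, not necessarily symmetric, with the origin in its interior. A point $Y$ *dominates* $X$ if $h^q(Y)\le h^q(X)$ for all $q$, with at least one strict inequality. The undominated points form the pareto set $\mathcal X_{par}$. In the classification of [Hamacher and Nickel, 1993], the three resulting problems are $1/P/\bullet/\gamma/Q\text{-}\sum_{par}$, $1/P/\bullet/\gamma/Q\text{-}\max_{par}$ and the mixed problem $1/P/\bullet/\gamma/Q\text{-}(\sum,\max)_{par}$.

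The point-objective case, in which each criterion is the distance to one facility, is well understood. It is solved in $O(M\log M)$ time for $l_1$ by [Chalmet et al., 1981] and for polygonal norms by [Pelegrín and Fernández, 1988]. See also [Durier and Michelot, 1986] and [Durier, 1990]. The idea of classifying dominating directions by finitely many cones, which we use below, comes from this literature.

For general weights and the distances $l_1$ and $l_\infty$, [Hamacher and Nickel, 1993] solve the median problem with two criteria. Their Theorem 6.1 reduces the $Q$-criteria center problem to its $O(Q^2)$ bicriteria subproblems. (This reduction needs care in the presence of ties. For the $l_\infty$-distances to $(-2,0)$, $(2,0)$ and $(0,5)$, the origin is pareto optimal for the first two criteria, but for all three it is dominated by $(0,1)$.) Reductions to few criteria for general convex or quasiconvex objectives are given by [Ward, 1989], [Ehrgott and Nickel, 2002] and [Rodríguez-Chía and Puerto, 2002].

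The closest work is [Nickel et al., 2005], which gives a polynomial algorithm for polyhedral gauges and the larger class of ordered median criteria. It assembles $\mathcal X_{par}$ from subproblems with two and three criteria, on a subdivision of the plane which can have order $M^2$ cells already for rectilinear medians. We know of no earlier near-linear algorithm for general weights and unbounded $Q$. Nor do we know of a subquadratic bound on the size of $\mathcal X_{par}$ for median criteria with general polygonal gauges.

We replace the pairs and triples of criteria by $4G$ monotone curves, where $G$ counts the directions of the gauges and does not depend on $Q$. Only consecutive curves have to be compared. With $N$ the number of positive weights, this gives the following results.

| Criteria | Vertices of $\mathcal X_{par}$ | Time |
|---|---|---|
| center, any polygonal gauges | $O(G^2N\alpha(Q))$ | $O(G^3N\log N)$ |
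| median, all $l_1$ or all $l_\infty$ | $O(M)$ | $O(N\log N)$ |
| any mixture of these two rows | $O(G^2N\alpha(Q))$ | $O(G^3N\log N)$ |
| median, any polygonal gauges | $O(G\,\mu_G(GM))$ | not treated |

Here $\mu_k(n)$ is the maximum length of a monotone path in an arrangement of $n$ lines with $k$ slopes. For every fixed gauge, both bounds in the first row are tight in $N$. The last row is matched by instances with $2n+2G$ facilities and $\mu_G(n)-1$ vertices, in which $Q$ and the norm depend on $n$.

Section 2 contains definitions and the basic properties of improving directions. The size bounds are proved in Section 3, the algorithm is developed in Section 4, and the lower bounds follow in Section 5. Section 6 lists some open questions.

## 2 Definitions and Basic Results

We assume that $N\ge2$ and that every criterion and every facility has a positive weight, so that $M,Q\le N$. Facilities may coincide. The index sets of the median and the center criteria are $\mathcal Q_f$ and $\mathcal Q_g$. Running times count arithmetic operations and comparisons.

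- **Critical lines.** A line through the origin is *critical* if
  - (i) it contains a vertex of a unit ball used in a median criterion, or
  - (ii) it is parallel to an edge of a unit ball used in a center criterion.

  Let $G\ge2$ be the number of critical lines and $H$ the number of those of type (i). The critical lines partition $\mathbb R^2\setminus\{0\}$ into $2G$ open rays and $2G$ open sectors. We denote these cones in cyclic order by $\sigma_k$, with $k$ taken modulo $4G$.

- **Construction lines.** These are the at most $HM$ translates of the lines of type (i) through the facilities. Every median criterion is affine on each cell of their arrangement.

- **Vertices.** A set is *flat* at $X$ if, near $X$, it is a union of some of the following three sets: a line through $X$ and the two open half-planes bounded by it. The union of none or of all three is allowed. A *vertex* of the set is a point at which it is not flat.

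- **Monotone paths.** A *monotone path* in an arrangement of non-vertical lines is the graph of a continuous function $\mathbb R\to\mathbb R$ contained in the union of the lines. Its length is its number of maximal linear pieces. The maximum length for at most $n$ lines with at most $k$ slopes is $\mu_k(n)$.

We use two known results.

**Fact A** ([Hart and Sharir, 1986], [Hershberger, 1989], [Wiernik and Sharir, 1988]). *The lower envelope of $n$ segments or rays has $O(n\alpha(n))$ pieces and can be computed in $O(n\log n)$ time. There are $n$ non-vertical segments, no two collinear, whose lower envelope has $\Omega(n\alpha(n))$ pieces.*

**Fact B** ([Dumitrescu, 2005], where the lower bounds for $k=4,5$ are due to Sharir and to Matoušek). *We have $\mu_2(n),\mu_3(n)=\Theta(n)$, $\mu_4(n)=\Theta(n^{3/2})$ and $\mu_5(n)=\Theta(n^{5/3})$. For fixed $k\ge4$, $\mu_k(n)=O(n^{2-1/F_{k-1}})$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.*

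Every criterion $h$ has bounded level sets and is a maximum of finitely many affine functions. Its one-sided derivative $\nabla_dh(X)$ in direction $d$ is the largest slope of a function active at $X$. Near $X$ no further function becomes active, so

$$\nabla_dh(X')\le\nabla_dh(X)\quad\text{for all }d\text{ and all }X'\text{ sufficiently close to }X.\tag{2.1}$$

A direction $d$ is *improving* at $X$ if $\nabla_dh^q(X)\le0$ for all $q$, with at least one strict inequality. Let $K(X)$ be the set of improving directions, and put

$$D_k:=\{X: K(X)\cap\sigma_k\ne\emptyset\},\qquad I(X):=\{k:X\in D_k\}.$$

**Lemma 2.1.**

1. *$X\in\mathcal X_{par}$ if and only if $K(X)=\emptyset$.*
2. *The sets $D_k$ are open, and $I(X)$ is either empty or a cyclic interval which omits at least one index.*
3. *$\mathbb R^2\setminus\mathcal X_{par}$ is the disjoint union of the $4G$ sets $D_k\setminus D_{k+1}$.*

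**Proof.** 1. If $Y$ dominates $X$, then $Y-X$ is improving, because $\nabla_{Y-X}h(X)\le h(Y)-h(X)$. Conversely, $h(X+\varepsilon d)=h(X)+\varepsilon\nabla_dh(X)$ for small $\varepsilon>0$, so an improving direction leads to a dominating point.

2. Openness follows from (2.1). Since $\nabla_dh(X)$ is sublinear in $d$, the set $K(X)$ is a convex cone, and it does not contain $0$. Its directions therefore form an arc, which misses one of any two opposite rays.

3. By parts 1 and 2, a dominated point $X$ has exactly one index $k$ with $k\in I(X)$ and $k+1\notin I(X)$. A pareto location has none. □

Part 1 is a first-order form of the level set criterion in Theorem 2.2 of [Hamacher and Nickel, 1993]. The next lemma explains the choice of the critical lines.

**Lemma 2.2.** *Let $d,e\in\sigma_k$.*

1. *For a center criterion $g$, the derivatives $\nabla_dg(X)$ and $\nabla_eg(X)$ have the same sign.*
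2. *For every criterion $h$, $\operatorname{sgn}\nabla_dh(X-e)\le\operatorname{sgn}\nabla_dh(X)$. In particular, $D_k-\sigma_k\subseteq D_k$.*

**Proof.** 1. The gradient $\nu$ of an affine piece of $g$ is normal to an edge of a unit ball. Hence $\nu^\perp$ is a critical line, and $\langle\nu,\cdot\rangle$ has constant sign on $\sigma_k$.

2. Convexity gives $\nabla_eh(X-e)\le\nabla_eh(X)$. This settles the case in which $\sigma_k$ is a ray and, by part 1, the case of a center criterion.

Now let $h$ be a median criterion and $\sigma_k$ a sector. No construction line is parallel to a vector of $\sigma_k$. For small $\varepsilon>0$, the points $X-e+\varepsilon d$ and $X+\varepsilon d$ therefore lie in open cells, in which the slopes of $h$ in direction $d$ are $\nabla_dh(X-e)$ and $\nabla_dh(X)$. Translate the segment from the first point to the second slightly, so that it avoids the vertices of the arrangement.

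Suppose that the segment crosses a construction line, and choose the normal $\nu$ of this line with $\langle\nu,e\rangle>0$. By continuity and convexity, the gradient of $h$ changes by $c\nu$ with $c\ge0$. Since $\sigma_k$ does not meet $\nu^\perp$, we also have $\langle\nu,d\rangle>0$. Thus the slope in direction $d$ never decreases along the segment. □

## 3 The Size of the Pareto Set

Fix $d_k\in\sigma_k$ and write $X=s\,d_k^\perp+t\,d_k$. A *$k$-region* is a set $\{t<\psi(s)\}$, where $\psi:\mathbb R\to\mathbb R$ is continuous and piecewise linear. Its *size* is the number of pieces of $\psi$. The union and the intersection of two $k$-regions are $k$-regions. They are obtained by merging the lists of pieces, with size and time linear in the two given sizes.

We split the definition of $D_k$ into four conditions:

$$\begin{aligned}
A_k&:=\{X:\text{ some }d\in\sigma_k\text{ has }\nabla_df^q(X)\le0\text{ for all }q\in\mathcal Q_f\},\\
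B_k&:=\{X:\text{ the same holds with at least one strict inequality}\},\\
C_k&:=\{X:\nabla_{d_k}g^q(X)\le0\text{ for all }q\in\mathcal Q_g\},\\
E_k&:=\{X:\nabla_{d_k}g^q(X)<0\text{ for some }q\in\mathcal Q_g\}.
\end{aligned}$$

By Lemma 2.2 (1),

$$D_k=C_k\cap\big(B_k\cup(A_k\cap E_k)\big).\tag{3.1}$$

This reduces to $C_k\cap E_k$ if $\mathcal Q_f=\emptyset$, and to $B_k$ if $\mathcal Q_g=\emptyset$.

Let $[l_q(s),r_q(s)]$ be the interval of those $t$ which minimize $h^q$ for given $s$. Since $h^q$ is convex and piecewise linear,

$$\nabla_{d_k}h^q(X)<0\iff t<l_q(s),\qquad\nabla_{d_k}h^q(X)\le0\iff t<r_q(s).\tag{3.2}$$

For $-d_k$, the corresponding conditions are $t>r_q(s)$ and $t>l_q(s)$. All four sets are open by (2.1), so $l_q$ and $r_q$ are continuous. Their graphs consist of kinks of $h^q$. They are therefore paths along the edges of the subdivision of the plane into the linearity domains of $h^q$.

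### 3.1 Center Criteria

**Lemma 3.1.** *If $\mathcal Q_g\ne\emptyset$, then $C_k$ and $E_k$ are $k$-regions of size $O(GN\alpha(Q))$. They can be computed in $O(GN\log(GN))$ time.*

**Proof.** By (3.2), $C_k=\{t<\min_{q\in\mathcal Q_g}r_q(s)\}$ and $E_k=\{t<\max_{q\in\mathcal Q_g}l_q(s)\}$.

Each unit ball involved has at most $2G$ edges. Hence $g^q$ is a maximum of $n_q$ affine functions, where $\sum n_q\le2GN$. Its linearity subdivision has $O(n_q)$ edges and is found in $O(n_q\log n_q)$ time by intersecting half-spaces in $\mathbb R^3$ [Preparata and Shamos, 1985]. The graph of $l_q$ consists of the edges which separate a cell of negative slope in direction $d_k$ from a cell of nonnegative slope. The graph of $r_q$ is found in the same way from the nonpositive and positive slopes.

These graphs have $O(GN)$ pieces in total, and Fact A gives the time bound. For the size, cut the $s$-axis at every $Q$-th breakpoint. This produces $O(GN/Q)$ strips, each met by $O(Q)$ pieces. By Fact A, the envelope has $O(Q\alpha(Q))$ pieces in each strip. □

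### 3.2 Median Criteria

**Lemma 3.2.** *If $\mathcal Q_f\ne\emptyset$, then $A_k$ and $B_k$ are $k$-regions of size at most $\mu_H(HM)$.*

**Proof.** We first show that both sets have the form $\{t<\psi(s)\}$ with $\psi$ continuous. If $\sigma_k$ is a ray, then (3.2) gives $A_k=\{t<\min r_q(s)\}$ and $B_k=A_k\cap\{t<\max l_q(s)\}$, where $q$ ranges over $\mathcal Q_f$.

Let $\sigma_k$ be a sector. Both sets are open by (2.1), and by Lemma 2.2 they are stable under subtraction of vectors of $\sigma_k$. The gauges of the median criteria are linear and positive on $\sigma_k$ and on $-\sigma_k$. Consequently:

- if $X-Ex_m\in\sigma_k$ for all $m$, then $X\notin A_k$;
- if $X-Ex_m\in-\sigma_k$ for all $m$, then $X\in B_k\subseteq A_k$.

Every line parallel to $d_k$ contains points of both kinds. Thus each set is $\{t<\psi(s)\}$ for a finite function $\psi$. Stability under the open cone $\sigma_k\ni d_k$ makes $\psi$ Lipschitz continuous.

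Finally, the directional derivatives of the median criteria are constant on each cell, edge and vertex of the arrangement of construction lines. So $A_k$ and $B_k$ are unions of such faces. In both cases the graph of $\psi$ is therefore a monotone path in the arrangement of the construction lines not parallel to $d_k$. □

### 3.3 Combining the Regions

By (3.1) and the last two lemmas, $D_k$ is a $k$-region. Let $\Gamma_k$ be its boundary and $\kappa_k$ its size, and put $\kappa=\sum_k\kappa_k$.

Curves which are monotone in different directions may cross very often. This does not happen for consecutive indices. By the *overlay vertices* of two polygonal curves we mean their breakpoints together with the isolated points of their intersection.

**Lemma 3.3.** *There is a linear function which is weakly monotone along both $\Gamma_k$ and $\Gamma_{k+1}$, and strictly monotone along one of them. The two curves have $O(\kappa_k+\kappa_{k+1})$ overlay vertices, and their overlay can be computed in time of the same order.*

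**Proof.** One of the two cones is a ray, spanned by $d$ say. The other is a sector $\sigma=\{ad+bd':a,b>0\}$. We use $(a,b)$ as coordinates. The curve of the ray is the graph of a continuous function of $b$.

Let $D$ be the region of the sector. If $X\in\partial D$ and $e\in\sigma$, choose $X'\in D$ so close to $X$ that $X'-X+e\in\sigma$. Then $X-e\in D$ by Lemma 2.2. So no two points of $\partial D$ differ by a vector of $\sigma$, and every piece of $\partial D$ has a direction with $\Delta a\,\Delta b\le0$. Since $\partial D$ is a graph with respect to a direction inside $\sigma$, all its consistently oriented pieces point into the same one of these two closed quadrants. Hence $b$ is weakly monotone along $\partial D$.

Now merge the breakpoints of the two curves by their $b$-values. Between consecutive values, each curve has at most one piece, and this yields at most one crossing. A piece on which $b$ is constant meets the other curve at most once. □

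Let $V$ be the set of all overlay vertices of the $4G$ consecutive pairs. Then $|V|=O(\kappa)$. We come to the first main result.

**Theorem 3.4.** *For any median and center criteria with polygonal gauges, every vertex of $\mathcal X_{par}$ belongs to $V$. The number of vertices is*

$$O\big(G^2N\alpha(Q)+G\,\mu_H(HM)\big).$$

*The first term can be omitted if there is no center criterion, and the second if there is no median criterion.*

**Proof.** Let $X\notin V$. Near $X$, each curve $\Gamma_k$ is either absent or a line through $X$. If two consecutive curves are both present, they coincide near $X$. Hence each set $D_k\setminus D_{k+1}$ is flat at $X$, with respect to some line $L_k$.

Two such sets which are nonempty near $X$ and belong to different lines must intersect. Indeed, the lines meet in $X$, each line enters both half-planes of the other, and any half-plane of one line meets any half-plane of the other arbitrarily close to $X$. By Lemma 2.1 (3) the sets are disjoint, so all those which are nonempty near $X$ belong to one line. Their union is therefore flat at $X$, and so is its complement $\mathcal X_{par}$.

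The bound follows from $|V|=O(\kappa)$, formula (3.1) and Lemmas 3.1 and 3.2. □

## 4 Solving $1/P/\bullet/\gamma/Q\text{-}(\sum,\max)_{par}$ with Rectilinear Medians

In this section the center criteria have arbitrary polygonal gauges, and all median criteria, if there are any, use $l_1$. A linear change of coordinates reduces the case of $l_\infty$ to this one.

**Lemma 4.1.** *If $\mathcal Q_f\neq\emptyset$, then $A_k$ and $B_k$ have size $O(M)$ and can be computed in $O(N\log N)$ time.*

**Proof.** The coordinate axes are critical. After reflections, $\sigma_k$ therefore consists of the positive multiples of $(1-\theta,\theta)$, $\theta\in\Theta$, where $\Theta$ is a point or an open interval in $[0,1]$. For $X=(x,y)$ we have

$$\nabla_{(1-\theta,\theta)}f^q(X)=(1-\theta)u_q(x)+\theta v_q(y).$$

Here $u_q$ and $v_q$ are nondecreasing, right-continuous step functions, which jump by $2w_m^q$ at the respective coordinate of $Ex_m$. Thus $A_k$ and $B_k$ are unions of half-open cells of the grid of construction lines, and both are closed under moving left or down.

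To trace the boundary of either set, start in the upper left cell. Move right if the current cell belongs to the set, and move down otherwise. The walk has $O(M)$ steps and crosses each construction line at most once. Altogether it changes the values $u_q,v_q$ at most $2N$ times.

For each $q\in\mathcal Q_f$, the set $J_q=\{\theta\in[0,1]:(1-\theta)u_q+\theta v_q\le0\}$ is a closed interval or empty. Store the $J_q$ in the leaves of a balanced binary tree, and in each inner node store the intersection of the intervals below it. This maintains $J=\bigcap J_q$ in $O(\log N)$ time per change. We also maintain $u=\sum u_q$ and $v=\sum v_q$.

The current cell lies in $A_k$ if and only if $J\cap\Theta\ne\emptyset$. It lies in $B_k$ if and only if $(1-\theta)u+\theta v<0$ for some $\theta\in J\cap\Theta$. Both tests take constant time. □

It remains to decide which points of $\Gamma_k$ are pareto locations. We do this without intersecting $\Gamma_k$ with all the other curves. Put

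$$Z_k^\pm:=\bigcup_{j=1}^{4G-1}\ \Gamma_k\cap\Gamma_{k\pm1}\cap\dots\cap\Gamma_{k\pm(j-1)}\cap D_{k\pm j}.$$

Terms with $j\ge4G$ would be empty, since $\Gamma_i\cap D_i=\emptyset$.

**Lemma 4.2.** *We have*

$$\partial\mathcal X_{par}=\bigcup_k\ \Gamma_k\setminus(Z_k^+\cup Z_k^-).$$

*Moreover, $\mathcal X_{par}$ is the union of $\partial\mathcal X_{par}$ and the bounded components of $\mathbb R^2\setminus\partial\mathcal X_{par}$.*

**Proof.** The complement of $\mathcal X_{par}$ is the union of the open sets $D_k$. So $\partial\mathcal X_{par}$ consists of the pareto locations on the curves $\Gamma_k$. All points of $Z_k^\pm$ are dominated.

Conversely, let $X\in\Gamma_k$ be dominated. Choose points $X_i\in D_k$ which converge to $X$ and have the same index set $I=I(X_i)$. Then $\emptyset\ne I(X)\subseteq I$ by openness, and $k\in I\setminus I(X)$. Since $I$ is a cyclic interval, we can walk inside $I$ from $k$ to a first index of $I(X)$. Every earlier index $j$ of this walk satisfies $X\in\overline{D_j}\setminus D_j=\Gamma_j$. Hence $X\in Z_k^+\cup Z_k^-$.

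A pareto location $X$ satisfies $h^q(X)\le h^q(0)$ for some $q$, so $\mathcal X_{par}$ is bounded. Every dominated point lies in some $D_k$, and $D_k$ is connected and unbounded. This proves the last claim. □

**Algorithm 4.1.** *Finding the boundary of $\mathcal X_{par}$*

1. Sort the critical lines and determine the cones $\sigma_k$.
2. For every $k$, compute $D_k$ from (3.1) and Lemmas 3.1 and 4.1.
3. For every $k$, overlay $\Gamma_k$ and $\Gamma_{k+1}$.
4. Set $Z:=\emptyset$. For $k:=8G-1$ down to $0$ do
   - (a) $Z:=\Gamma_k\cap(D_{k+1}\cup Z)$;
   - (b) if $k<4G$, then $Z_k^+:=Z$.
5. Compute the sets $Z_k^-$ in the same way, with the cyclic order reversed.
6. **Output:** the segments and points which form the sets $\Gamma_k\setminus(Z_k^+\cup Z_k^-)$.

**Theorem 4.3.** *Let the center criteria have arbitrary polygonal gauges, and let the median criteria all use $l_1$ or all use $l_\infty$. Then $\mathcal X_{par}$ has $O(G^2N\alpha(Q))$ vertices, and $O(M)$ vertices if there is no center criterion. Algorithm 4.1 computes a list of segments and points with union $\partial\mathcal X_{par}$ in $O(G^3N\log N)$ time.*

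**Proof.** Lemmas 3.1 and 4.1 give $\kappa=O(G^2N\alpha(Q))$. Without center criteria we have $G=2$ and $\kappa=O(M)$. The size bounds now follow from Theorem 3.4.

After $i$ iterations of Step 4, the set $Z$ is the union of the terms with $j\le i$ in the definition of $Z_k^+$. Hence the stored sets are correct, and Lemma 4.2 proves the validity of the algorithm.

Steps 1 and 2 take $O(G^2N\log(GN))$ time, and Step 3 takes $O(\kappa)$ time. By induction, the set $Z$ in Step 4 is a union of points of $V$ and of arcs of the current curve whose finite endpoints lie in $V$. It is stored as an ordered list of length $O(\kappa)$. By Lemma 3.3, the common points of $\Gamma_k$ and $\Gamma_{k+1}$ occur in the same order on both curves, up to reversal. So each iteration is a merge of this list with the overlay and takes $O(\kappa)$ time. Steps 4 to 6 therefore take $O(G\kappa)=O(G^3N\alpha(Q))$ time in total. □

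The listed segments may overlap. After Step 2, one can also test whether a given point is a pareto location in $O(G\log(GN))$ time, by one binary search on each $\Gamma_k$.

## 5 Lower Bounds

By Lemma 2.1 (1), the part of $\mathcal X_{par}$ inside an open set $W$ depends only on the restrictions of the criteria to $W$, and it does not change if constants are added to them. We use this to simulate simple piecewise linear functions by distant facilities.

### 5.1 Center Problems

Fix a polygonal gauge $\gamma=\max_j\langle\nu_j,\cdot\rangle$, with one normal $\nu_j$ for each edge of its unit ball.

**Lemma 5.1.** *There are linear coordinates $(x,y)$, depending only on $\gamma$, with the following property. Let $W$ be bounded and open, and let each of $\varphi_1,\dots,\varphi_n:\mathbb R\to\mathbb R$ be a maximum of at most three affine functions with positive slopes. Then there is a center problem for $\gamma$ with $N\le4n+O(1)$ and*

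$$\mathcal X_{par}\cap W=\{(x,y)\in W:x\ge\min_i\varphi_i(y)\}.$$

*Given the $\varphi_i$ and a box containing $W$, it can be constructed in $O(n)$ time.*

**Proof.** Choose a minimal set $S$ of normals which positively spans $\mathbb R^2$. Pick $\nu\in S$, put $S_0=S\setminus\{\nu\}$, and pick $\nu'\in S_0$ linearly independent of $\nu$. Let $x=\langle\nu,X\rangle$ and $y=\langle\nu',X\rangle$. Consider the criteria

$$\langle\eta,X\rangle\quad(\eta\in S_0)\qquad\text{and}\qquad\max\{x,\varphi_i(y)\}\quad(i=1,\dots,n).$$

An improving direction must belong to $\Lambda=\{d\ne0:\langle\eta,d\rangle\le0\text{ for all }\eta\in S_0\}$. This set is nonempty by the minimality of $S$.

Let $d\in\Lambda$. Since $S$ positively spans the plane, $\langle\nu,d\rangle>0$. Since $-\nu$ is a nonnegative combination of $S_0$, one of the linear criteria decreases strictly along $d$. Furthermore, $x$ increases along $d$ and $y$ does not. The derivative of $\max\{x,\varphi_i(y)\}$ in direction $d$ is therefore positive if $x\ge\varphi_i(y)$, and nonpositive otherwise. Thus an improving direction exists exactly when $x<\varphi_i(y)$ for all $i$.

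Each of these criteria is a maximum of terms $w\langle\nu_j,X\rangle+c$ with $w>0$. Fix a point $p_j$ in the relative interior of the $j$-th edge of the unit ball, and let $T$ be a large constant. For each term, place a facility at $-\tau p_j$ with $\tau=(c+T)/w$. Give it weight $w$ in the criterion of that term and weight $0$ in all others.

If every $\tau$ exceeds a suitable multiple of $\sup_{X\in W}\|X\|$, then $X+\tau p_j$ lies in the cone over the $j$-th edge for all $X\in W$. In that case

$$w\,\gamma(X+\tau p_j)=w\langle\nu_j,X\rangle+c+T\quad\text{on }W.$$

A sufficiently large $T$ is found in linear time. On $W$, the resulting center criteria equal the above criteria plus $T$. □

**Theorem 5.2.** *Let $\gamma$ be any polygonal gauge.*

1. *There are instances of $1/P/\bullet/\gamma/Q\text{-}\max_{par}$ with arbitrarily large $N$ whose pareto set has $\Omega(N\alpha(N))$ vertices.*
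2. *In the algebraic computation tree model, computing a list of segments and points with union $\partial\mathcal X_{par}$ requires $\Omega(N\log N)$ operations in the worst case.*

**Proof.** 1. Take the $n$ segments of Fact A, viewed as graphs of affine functions $\ell_i(y)$ on intervals $J_i$. In each of the $r=\Omega(n\alpha(n))$ pieces of their envelope, choose a value of $y$ which is not an endpoint of any $J_i$ and at which only one segment is lowest. Put

$$\varphi_i(y)=\ell_i(y)+R\operatorname{dist}(y,J_i)+R'y.$$

For large $R$, the function $\min_i\varphi_i(y)-R'y$ agrees with the envelope near all chosen values. Consecutive chosen values belong to different lines, so $\min_i\varphi_i$ has at least $r-1$ breakpoints. For large $R'$, all slopes are positive. Now apply Lemma 5.1 with a set $W$ containing the corresponding points of the graph.

2. We reduce from a form of the uniform gap problem. Given $t_1,\dots,t_n\in[0,n]$, let $\delta(y)=\min_i|y-t_i|$. Then $\delta\le\frac12$ on $[0,n]$ if and only if $(t_1,\dots,t_n)$ is a permutation of $(\frac12,\frac32,\dots,n-\frac12)$. These inputs form a set with $n!$ components. By [Ben-Or, 1983], deciding membership in a subset of $\mathbb R^n$ with $c$ components takes $\Omega(\log c-n)$ operations, which here is $\Omega(n\log n)$.

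Apply Lemma 5.1 to $\varphi_i(y)=t_i^2+(2n+1-2t_i)y$, with $W$ containing the box $[0,4n^2]\times[0,n]$. Inside this box, $\partial\mathcal X_{par}$ is the graph of $x=\min_i\varphi_i(y)$ over $[0,n]$. On this graph,

$$\delta(y)^2=x+y^2-(2n+1)y.$$

The right-hand side is a convex function of $(x,y)$. Its maximum is therefore found by clipping the output segments to the box and inspecting their endpoints. This decides the gap problem with additional work linear in the size of the output. □

### 5.2 Median Problems

**Theorem 5.3.** *For all $H\ge2$ and $n\ge2$ there are a norm whose unit ball has $2H$ vertices and a median problem for this norm with $M\le2n+2H$ whose pareto set has at least $\mu_H(n)-1$ vertices.*

**Proof.** Let the graph of $\pi$ be a monotone path of length $\mu_H(n)$ in an arrangement of at most $n$ lines. We regard the lines as affine functions $y=L(x)$, with slopes among $H$ distinct numbers $s_1,\dots,s_H$. Let $W$ be an open disc containing all turns of the path, and put

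$$\gamma(x,y)=\sum_{j=1}^H|y-s_jx|.$$

This is a norm whose unit ball has $2H$ vertices.

On each line $L$, place two facilities far away from $W$, one on each side. In the sum of the distances to these two facilities, the terms which belong to the other slopes add up to a constant on $W$. So this sum equals $2|y-L(x)|$ plus a constant on $W$.

As in Lemma 5.1, place $2H$ further facilities whose distance functions on $W$ are $\langle\nu_j,X\rangle$ plus a constant, one for each edge normal $\nu_j$. These normals positively span the plane. Hence every function which is a linear function plus a nonnegative combination of the functions $\max\{0,y-L(x)\}$ agrees on $W$, up to a constant, with a median criterion.

For $x_0\in\mathbb R$, let $S(x_0)$ be the set of lines with $L(x_0)\le\pi(x_0)$. These sets are nonempty, and only finitely many different ones occur. We take the criteria $x$, $-x$, $-y$ and, for each occurring set $S$,

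$$f_S(x,y)=\sum_{L\in S}\max\{0,y-L(x)\}-\big(|S|-\tfrac12\big)y.$$

The first three criteria leave only the direction $(0,1)$, along which $-y$ decreases strictly. The derivative of $f_S$ in this direction is positive if and only if $y\ge c_S(x):=\max_{L\in S}L(x)$. Therefore

$$\mathcal X_{par}\cap W=\{(x,y)\in W:y\ge\min_Sc_S(x)\}.$$

It remains to show that $\min_Sc_S=\pi$. For $S=S(x_0)$ we have $c_S(x_0)=\pi(x_0)$, so it suffices to prove $c_S\ge\pi$ everywhere.

Suppose that $\pi(x_1)>c_S(x_1)$. By symmetry we may assume $x_1>x_0$. Let $x_2$ be the last point of $[x_0,x_1]$ at which $\pi=c_S$, and let $L$ be the line which carries the path immediately to the right of $x_2$. The concave function $L-c_S$ vanishes at $x_2$ and is positive immediately to the right of $x_2$. It is thus nonpositive at $x_0$. This means that $L\in S$, so $L\le c_S$ everywhere, a contradiction.

Hence every turn of the path is a vertex of $\mathcal X_{par}$. □

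Theorems 3.4 and 5.3 together with Fact B give the following result.

**Corollary 5.4.** *Fix $H$. Consider all median problems with $M$ facilities, any number of criteria, and polygonal gauges whose unit balls have all their vertices on at most $H$ lines through the origin. The maximum number of vertices of $\mathcal X_{par}$ is*

- *$\Theta(M)$ for $H=2$ and $H=3$,*
- *$\Theta(M^{3/2})$ for $H=4$,*
- *$\Theta(M^{5/3})$ for $H=5$,*
- *$O(M^{2-1/F_{H-1}})$ for every $H\ge4$.*

*The lower bounds are attained with a single norm, which may depend on $M$.*

## 6 Conclusions

For polygonal gauges, the dominated locations form a union of $4G$ monotone regions, and all vertices of the pareto set arise from consecutive pairs of them. For the center problem with any fixed polygonal gauge, this determines the worst-case size $\Theta(N\alpha(N))$ and the worst-case time $\Theta(N\log N)$. For $l_1$ and $l_\infty$, the median, center and mixed pareto problems of [Hamacher and Nickel, 1993] are all solved in $O(N\log N)$ time, for any number of criteria.

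Several questions remain open. For median criteria with other gauges we have bounded the size of the pareto set, but we have not given an algorithm of matching speed. The instances of Theorem 5.3 use many criteria and a varying norm, so the true size may be smaller for a bounded number of criteria or for one fixed octagonal norm. We have not tried to optimize the dependence on $G$. It would also be interesting to know for which ordered median criteria an analogue of Lemma 2.2 holds with few cones.

## References

[Ben-Or, 1983] Ben-Or, M. (1983). Lower bounds for algebraic computation trees. *Proceedings of the 15th ACM Symposium on Theory of Computing*, 80–86.

[Chalmet et al., 1981] Chalmet, L., Francis, R., and Kolen, A. (1981). Finding efficient solutions for rectilinear distance location problems efficiently. *European Journal of Operational Research*, 6:117–124.

[Dumitrescu, 2005] Dumitrescu, A. (2005). Monotone paths in line arrangements with a small number of directions. *Discrete & Computational Geometry*, 33:687–697.

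[Durier, 1990] Durier, R. (1990). On Pareto optima, the Fermat–Weber problem, and polyhedral gauges. *Mathematical Programming*, 47:65–79.

[Durier and Michelot, 1986] Durier, R. and Michelot, C. (1986). Sets of efficient points in a normed space. *Journal of Mathematical Analysis and Applications*, 117:506–528.

[Ehrgott and Nickel, 2002] Ehrgott, M. and Nickel, S. (2002). On the number of criteria needed to decide Pareto optimality. *Mathematical Methods of Operations Research*, 55:329–345.

[Hamacher and Nickel, 1993] Hamacher, H. W. and Nickel, S. (1993). Multicriterial planar location problems. Preprint 243, Fachbereich Mathematik, Universität Kaiserslautern.

[Hart and Sharir, 1986] Hart, S. and Sharir, M. (1986). Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*, 6:151–177.

[Hershberger, 1989] Hershberger, J. (1989). Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. *Information Processing Letters*, 33:169–174.

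[Nickel et al., 2005] Nickel, S., Puerto, J., Rodríguez-Chía, A. M., and Weissler, A. (2005). Multicriteria planar ordered median problems. *Journal of Optimization Theory and Applications*, 126:657–683.

[Pelegrín and Fernández, 1988] Pelegrín, B. and Fernández, F. R. (1988). Determination of efficient points in multiple-objective location problems. *Naval Research Logistics*, 35:697–705.

[Preparata and Shamos, 1985] Preparata, F. P. and Shamos, M. I. (1985). *Computational Geometry: An Introduction.* Springer, New York.

[Rodríguez-Chía and Puerto, 2002] Rodríguez-Chía, A. M. and Puerto, J. (2002). Geometrical description of the weakly efficient solution set for multicriteria location problems. *Annals of Operations Research*, 111:181–196.

[Ward, 1989] Ward, J. (1989). Structure of efficient sets for convex objectives. *Mathematics of Operations Research*, 14:249–257.

[Wiernik and Sharir, 1988] Wiernik, A. and Sharir, M. (1988). Planar realizations of nonlinear Davenport–Schinzel sequences by segments. *Discrete & Computational Geometry*, 3:15–47.
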